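# The Price of Depth in Caulking with Many Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-efficient fine-tuning usually modifies every layer of a frozen network. Fukuchi, Hataya and Matsui (2026) proved that a single adapter can be learned at a rate independent of the size of the frozen model, and left the case of many adapters open. We show that this independence fails, even if each of the $H$ adapters has size $1/H$ and every block of consecutive adapted layers is $L$-Lipschitz in the Euclidean norm. With one scalar parameter per layer, a fixed accuracy can require $(\log H)^{2\log_2L-O(1)}$ examples. For $\beta$-complex adapters, depth divides the effective sample size by a power of $H$ whose exponent depends on the Lipschitz constant. This exponent tends to $1$ as $L\to\infty$ and, for $\beta\ne1/2$, to $(1-1/(2\beta))_+$ as $L\to1$. We also determine the cost under two neighbouring hypotheses. It is exponential in $H$ if only the frozen blocks are Lipschitz, and bounded at fixed accuracy if the product of the layerwise constants is bounded.

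## 1 Introduction

A large pre-trained model can often be adapted to a new task from a small sample. Fukuchi et al. (2026) explain this through *caulking*, in which an adapter is fitted between a frozen feature extractor and a frozen head. If the head is $\alpha$-Hölder and the adapter class is $\beta$-complex, their estimator has squared error

$$
O\big(n^{-\rho}\,\mathrm{polylog}(n)\big),\qquad \rho=\frac{2\alpha\beta}{2\alpha\beta+1},\tag{1}
$$

from $n$ target examples. The size of the frozen model does not appear in (1), and the regularity constant of the head affects only the prefactor. Their scaling law rests on this: a larger model may increase $\beta$, and nothing is paid in return.

Methods such as LoRA (Hu et al., 2021) place an adapter in every layer, so a deeper model has more adapters. Fukuchi et al. single out this case as an important extension. Some normalization is clearly needed, so we give each of the $H$ adapters size $1/H$. We may also require that no part of the adapted network amplify a perturbation by more than a constant. This leads to the following question.

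> If the total size of the adapters is bounded and the network is stable, does the caulking rate survive as the depth grows?

**Contributions.** The answer is no. The table shows how the cost of depth depends on the meaning of "stable". Its middle column is the factor by which depth divides $n$ in (1) when $n$ is large, and $\tau_0=(1-1/(2\beta))_+$.

| Quantity bounded by $L$ | Factor dividing $n$ | Sample size at a fixed small accuracy |
|---|---|---|
| Product of layerwise Lipschitz constants | $H^{\tau_0}$ | $O(1)$ |
| Lipschitz constant of each adapted block | $H^{\tau(L)}$, with $\tau(1+)=\tau_0$ and $\tau(\infty)=1$ | at least $(\log H)^{2\log_2L-O(1)}$ |
| Lipschitz constant of each frozen block | $L^{(1+o(1))H/\beta}$ | $L^{(1+o(1))H/\beta}$ |

Our main results are in the middle row. Theorem 1 rules out every depth-uniform guarantee, however slow, even for tuning one bias per layer. Theorem 2 shows that the Lipschitz constant moves from the prefactor into an exponent. Both proofs build frozen networks that decode error-correcting codes while keeping every block Lipschitz. The other two rows provide the comparison. Appendix A contains complete proofs.

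## 2 Related Work

**Theory of fine-tuning.** The exponent in (1) goes back to compositional regression (Schmidt-Hieber, 2020). For low-rank adapters, Khazem (2026) gives a parameter-counting bound whose sample size is linear in the number of adapted blocks. Arunan J (2026) gives matching rates in rank and width under a local quadratic condition. We ask whether any dependence on the number of adapters is necessary when their total size is fixed.

**Depth in generalization bounds.** Bartlett et al. (2017) cover a network layer by layer and pay the product of the Lipschitz constants. Golowich et al. (2018) and Marion (2023) obtain depth-independent bounds under further constraints. Marion uses the same $1/H$ scaling as we do, with weights that vary slowly across layers. Arora et al. (2018) and Wei and Ma (2019) replace the product by interlayer Jacobian quantities, at a polynomial cost in depth. Our block condition is a global version of such hypotheses. Theorems 1 and 2 show that, for general frozen layers, it is strictly weaker statistically than a bound on the product.

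**Tools.** Our upper bounds adapt Maurey's sampling method (Pisier, 1981), using randomized multilevel estimates in the manner of Rhee and Glynn (2015). Summing the variances of randomized layer estimates also appears in arXiv:2612.08890. The threshold $\beta=1/2$ is familiar from the entropy of convex hulls (Carl et al., 1999).

The lower bounds use successive decoding of Reed–Muller codes (Reed, 1954), the recursion of Viterbi (1967), and concatenation (Forney, 1966). They also use the fact that suitably weighted trees embed in Euclidean space with bounded distortion, although unweighted binary trees do not (Bourgain, 1986; Lee et al., 2009).

## 3 Caulking with Many Adapters

**Notations.** An unmarked norm is Euclidean, $x_+=\max(x,0)$, and $N(\delta,\mathcal G)$ is the covering number in the supremum norm. We fix $\alpha\in(0,1]$, $\beta>0$ and $L>1$. Constants $c,C$, and those implicit in $\asymp$, may depend on these and on other fixed parameters of a statement. They never depend on $n$, $H$ or the widths.

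**Problem Setup.** An *instance* of depth $H$ consists of:

- Euclidean spaces $\mathcal Z_0,\dots,\mathcal Z_H$;
- a covariate law $Q_X$ and a square-integrable feature extractor $g_e:\mathcal X\to\mathcal Z_0$;
- frozen layers $g_i:\mathcal Z_{i-1}\to\mathcal Z_i$;
- a head $g_h:\mathcal Z_H\to[-1,1]$ with $|g_h(z)-g_h(z')|\le\|z-z'\|^\alpha$;
- adapter classes $\mathcal G_i$ of maps $\mathcal Z_{i-1}\to\mathcal Z_i$.

Adapters $u=(u_1,\dots,u_H)$, with $u_i\in\mathcal G_i$, define

$$
T_i^u=g_i+\frac{u_i}{H},\qquad f_u=g_h\circ T_H^u\circ\dots\circ T_1^u\circ g_e .
$$

Bias tuning has this form with constant $u_i$. LoRA has this form with $g_i=W_i\sigma(\cdot)$ and $u_i=\Delta W_i\,\sigma(\cdot)$.

**Assumption 1.** Each $\mathcal G_i$ contains $0$, its members are $1$-Lipschitz and bounded by $1$, and $\log_2N(\delta,\mathcal G_i)\le\delta^{-1/\beta}$ for $0<\delta\le1$.

The last condition is $\beta$-complexity without logarithmic factors.

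The learner knows the instance. It observes $n$ independent pairs with $X\sim Q_X$ and $Y=f_u(X)+\xi$, where $\xi$ is independent standard Gaussian noise. The minimax risk of the instance is

$$
\inf_{f_n}\sup_u\ \mathbb E\|f_n-f_u\|_{L^2(Q_X)}^2 .
$$

**Motivating Example.** Suppose that the frozen layers are identities and that adapter $i$ adds $\theta_ie_i/H$, where $\theta_i\in[0,1]$ and $e_i$ is a unit vector. Orthogonal directions store order $H$ bits, but at separation of order $H^{-1/2}$. Parallel directions give constant separation, but store only a bounded number of bits at that separation. Learning to a fixed accuracy becomes hard if nonlinear layers can achieve many bits and constant separation together.

**Definition 1 (Stability).** An instance is

- *product-stable* if $\prod_i\max\{1,\sup_u\mathrm{Lip}(T_i^u)\}\le L$;
- *block-stable* if $T_j^u\circ\dots\circ T_i^u$ is $L$-Lipschitz for all $i\le j$ and all $u$;
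- *frozen-stable* if $g_j\circ\dots\circ g_i$ is $L$-Lipschitz for all $i\le j$.

Let $R_{\rm prod}$, $R_{\rm blk}$ and $R_{\rm frz}$ be the suprema of the minimax risk over the corresponding instances satisfying Assumption 1. They are functions of $(n,H,L)$, and $R_{\rm prod}\le R_{\rm blk}\le R_{\rm frz}$. Under each condition, any one adapter with the others set to zero is learnable at the rate (1), uniformly in $H$.

## 4 Error Analysis

**No depth-uniform rate.** Our first result concerns block-stable networks.

**Theorem 1.** Let $r\ge1$ be an integer and $L\ge3000\cdot2^{r/2}$. For all $n\ge1$ and $H\ge2$,

$$
R_{\rm blk}(n,H,L)\ge c\min\Big\{1,\Big(\frac{(\ln H)^r}{n}\Big)^{\rho}\Big\}.
$$

For $n\le c(\ln H)^r$, the bound holds even if each adapter adds a single scalar bias in $[0,1/H]$.

Thus block stability does not even give consistency uniformly in depth. Moreover, no fixed power of $\log H$ bounds the sample complexity for all $L$.

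**The depth exponent.** Let $\tau(L)$ be the infimum of the $\tau\ge0$ for which some $C$ gives $R_{\rm blk}(n,H,L)\le C(H^\tau/n)^\rho$ for all $n,H$. Covering each adapter separately gives $\tau(L)\le1$.

**Theorem 2.** For every $L>1$ we have $\tau_0\le\tau(L)\le1$. If $L\ge4$, then

$$
\tau(L)\ge1-\frac{2+3/\beta}{\log_2\lfloor L^2/4\rfloor}.
$$

If $\beta\ne1/2$ and $L\le\sqrt e$, then, with $C_\beta$ depending only on $\beta$,

$$
\tau(L)\le\tau_0+\frac{C_\beta}{\ln\lfloor1/\ln L\rfloor}.
$$

For $\beta<1/2$, changing only the constant $L$ therefore moves the cost of depth from an arbitrarily small power of $H$ to an almost linear one.

**The neighbouring hypotheses.** Conditions on the frozen model alone, as in the single-adapter theory, allow an exponential cost.

**Theorem 3.** For every $\epsilon\in(0,1)$ and all $n,H$,

$$
c\min\Big\{1,\Big(\frac{L^{(1-\epsilon)H/\beta}}{n}\Big)^\rho\Big\}\le R_{\rm frz}(n,H,L)\le C\Big(\frac{HL^{H/\beta}}{n}\Big)^\rho .
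$$

Under product stability, the motivating example is already the worst case.

**Theorem 4.** If $\beta\neq1/2$, then

$$
R_{\rm prod}(n,H,L)\asymp\Big(\frac{\min\{H,n^{1/(1+\alpha)}\}^{\tau_0}}{n}\Big)^\rho .
$$

The lower bound also holds for $\beta=1/2$.

Taking the supremum over $H$ in Theorems 1 and 4 gives the following separation.

**Corollary 1.** If $\beta\ne1/2$ and $L\ge4243$, then

$$
\sup_HR_{\rm prod}(n,H,L)\asymp n^{-\min\{\rho,\ \alpha/(1+\alpha)\}},\qquad \sup_HR_{\rm blk}(n,H,L)\asymp1 .
$$

Consider now a sequence of pre-trained models of unrestricted depth. Under product stability, simpler adapters improve the worst-case exponent only until $\beta$ reaches $1/2$. Under block stability with large $L$, even scalar adapters guarantee no rate.

## 5 Proof Sketch

We regard the adapter outputs as a stream of numbers read by the frozen layers.

**Definition 2 (Machine).** A *machine* of length $h$ consists of maps $m_1,\dots,m_h$ between Euclidean spaces and unit vectors $e_1,\dots,e_h$. On input $\theta\in\mathbb R^h$, its states are

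$$
y_0=0,\qquad y_i=m_i(y_{i-1})+\theta_ie_i .
$$

It is *$\Lambda$-stable*, where $\Lambda\ge1$, if for every $\theta$ and $i<j$ the map $y_i\mapsto y_j$ is $\Lambda$-Lipschitz on the whole space. It *stores $k$ bits at distance $D$* if some $2^k$ inputs in $[0,1]^h$ have final states pairwise at least $D$ apart.

**Proposition 1.** Suppose that a $\Lambda$-stable machine of length at most $H$ stores $k\ge1$ bits at distance $\kappa H$, where $\kappa\le1$. Then, with $c=c(\alpha,\beta)>0$,

$$
R_{\rm blk}(n,H,2\Lambda)\ge c\min\{\kappa^{2\alpha},(k\kappa^{1/\beta}/n)^\rho\}.
$$

For Theorem 1, we need $k\to\infty$ while $\Lambda$ and $\kappa$ stay fixed.

**Proposition 2.** Let $p\ge r\ge1$, and let $K$ be the largest power of two not exceeding $\binom pr$. There is a $1500\cdot2^{r/2}$-stable machine of length $2^{p+r+4}K^2+1$ that stores $K$ bits at distance $2^{p+2}K^2$.

The input repeats a Reed–Muller codeword, and the state walks down a binary tree, learning one coefficient at each level. After each repetition, it advances or retreats according to the distance from the input to a code attached to its current edge. Three properties make the walk stable.

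1. The codes are nested and siblings are far apart. Hence each move is nonexpansive in the tree metric, and losses do not compound.
2. Only three edges matter at a time, and the distance to each code can be computed with $2^r$ registers.
3. Every path is dominated by its longest piece. Hence the tree metric is Euclidean up to a constant.

The next machine stores almost one bit per step, at a small polynomial loss in distance.

**Proposition 3.** For integers $B\ge4$ and $\ell\ge1$, there is a $\sqrt B$-stable machine of length $B^\ell+1$ that stores at least $(B/4)^\ell$ bits at distance $(B/8)^\ell/15$.

For the upper bounds, let $\varepsilon_k(S)$ be the infimum of the radii at which $2^{k-1}$ balls cover $S$.

**Proposition 4.** Let $\beta\ne1/2$. Let $\mathcal T_1,\dots,\mathcal T_B$ be families of composable maps between Hilbert spaces. Suppose that the members of $\mathcal T_i$ are $L_i$-Lipschitz, with $L_i\ge1$ and $\prod_iL_i\le\Lambda$. Suppose also that $\varepsilon_k(\mathcal T_i(y))\le bk^{-\beta}$ for all $i,y,k$. Then, for all $y_0,k$,

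$$
\varepsilon_k\big(\mathcal T_B\circ\dots\circ\mathcal T_1(y_0)\big)\le C_\beta\,\Lambda bB\,k^{-\beta}\min(B,k)^{\beta\tau_0}.
$$

Applied once, this gives the upper bound in Theorem 4. Applied recursively with $B\approx1/\ln L$, it gives the last part of Theorem 2.

## 6 Conclusion

With one adapter, caulking is insensitive to the size of the frozen model. With an adapter in every layer, depth has a statistical cost even when the adapters have bounded total size and all blocks are uniformly Lipschitz. These are worst-case results. The hard frozen models are constructed for the purpose and may depend on $n$, and we do not claim that pre-training produces them.

**Open question.** Under block stability, the sample complexity at fixed accuracy lies between $(\log H)^{2\log_2L-O(1)}$ and $O(H)$. We do not know whether it is polylogarithmic for each $L$, or whether it is unbounded for every $L>1$. The value of $\tau(L)$ between its two limits is also open.

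## A Missing Proofs

### A.1 Proof of Proposition 1

Let $d=\lceil1/\beta\rceil$. Let $\mathcal U$ be a small ball in the Hölder space of smoothness $\beta d\ge1$ on $[0,1]^d$, with its members extended to $\mathbb R^d$ by projection onto the cube. For a small enough radius, $\mathcal U$ satisfies Assumption 1 (Kolmogorov and Tikhomirov, 1961).

There is $c_0\in(0,1]$ with two properties. First, $\mathcal U$ contains the constants in $[0,c_0]$. Second, for each $J$ there are points $t_1,\dots,t_J$ at which members of $\mathcal U$ take arbitrary prescribed values in $[0,c_0J^{-\beta}]$. The second property follows by placing disjoint smooth bumps on a grid of mesh $1/\lceil J^{1/d}\rceil$.

All our hard instances have states $(t,\iota,y)$, with $t\in\mathbb R^d$ and $\iota\in\mathbb R$. The layers preserve $(t,\iota)$, and the update of $y$ ignores $\iota$.

**Lemma 1.** Let $y^\omega$, $\omega\in\{0,1\}^k$, be $\delta$-separated. Suppose that for every $\omega^1,\dots,\omega^J$, some choice of adapters sends $(t_j,\iota,0)$ to $(t_j,\iota,y^{\omega^j})$ for all $j$. Then some choice of $g_e,g_h,Q_X$ gives minimax risk at least $c\min\{1,\delta^{2\alpha},Jk/n\}$.

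*Proof.* Decrease $\delta$ until $\delta^{2\alpha}$ equals this minimum. Let $X$ be uniform on $\{1,\dots,J\}\times\{1,\dots,k\}$, put $g_e(j,l)=(t_j,l,0)$, and define

$$
g_h(t,\iota,y)=\max_{(l,\omega):\,\omega_l=1}\big(\delta-\|(\iota,y)-(l,y^\omega)\|\big)_+^\alpha .
$$

This head is admissible. The points $(l,y^\omega)$ are $\delta$-separated, so $g_h(t,l,y^\omega)=\delta^\alpha\omega_l$. Hence the functions $f_u$ include every $\{0,\delta^\alpha\}$-valued function on the $Jk$ covariates.

Two such functions differing at one covariate give sample laws with Kullback–Leibler divergence $n\delta^{2\alpha}/(2Jk)\le1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $c\delta^{2\alpha}$. ∎

Given the machine, put $\lambda=c_0J^{-\beta}/H$ and

$$
g_i(t,\iota,y)=\big(t,\iota,\lambda m_i(y/\lambda)\big),\qquad u_i(t,\iota,y)=\big(0,0,v_i(t)e_i\big),\quad v_i\in\mathcal U .
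$$

Pad to depth $H$ with identity layers and zero adapters. The variable $y/\lambda$ runs the machine on the input $\theta_i=v_i(t)/(\lambda H)$.

Changing the starting state, and then the inputs one at a time, shows that a block changes $y$ by at most $\Lambda(\|\Delta y\|+\|\Delta t\|)$. Its Lipschitz constant is therefore at most $\sqrt{1+2\Lambda^2}\le2\Lambda$.

Lemma 1 applies with $\delta=c_0\kappa J^{-\beta}$. Take $J=\lceil(n\kappa^{2\alpha}/k)^{1/(2\alpha\beta+1)}\rceil$. Then $Jk/n\ge\kappa^{2\alpha}J^{-2\alpha\beta}$, so the risk is at least $c\kappa^{2\alpha}J^{-2\alpha\beta}$. This gives the claimed bound. If $n\le k$, then $J=1$ and constant functions $v_i$ suffice. ∎

### A.2 Proof of Proposition 2

Put $P=2^p$ and $\mu=2^{-r-1}P$. Write $\mathrm{clip}_W$ for the projection of $\mathbb R$ onto $[0,W]$.

**Step 1: nested codes.** Write a position $s\in\{0,\dots,P-1\}$ as $\sum_{i=1}^ps_i2^{i-1}$ with binary digits $s_i$. We identify binary words of length $P$ with $\mathbb F_2$-valued functions of these digits. For $S=\{i_1<\dots<i_r\}$, let $s^S=\prod_{i\in S}s_i$ and

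$$
V_S=\Big\{\sum_{l=1}^r s_{i_1}\cdots s_{i_{l-1}}\,\phi_l(s_{i_l+1},\dots,s_p)\ :\ \phi_1,\dots,\phi_r\text{ arbitrary}\Big\}.\tag{2}
$$

These linear spaces have two properties.

(a) *If $S$ precedes $S'$ lexicographically, then $V_{S'}\subset V_S$ and $s^{S'}\in V_S$.* Let $l$ be the first index with $i_l<i_l'$. The terms of (2) before the $l$-th have the same form for both sets. Each remaining term for $S'$, and also $s^{S'}$, is $s_{i_1}\cdots s_{i_{l-1}}$ times a function of digits with index above $i_l$.

(b) *Every word in $s^S+V_S$ has weight at least $2\mu$.* Fix the digits outside $S$. The $l$-th term of (2) does not involve $s_{i_l}$, so it sums to zero over the resulting subcube. The monomial $s^S$ sums to one. Hence each of the $2^{-r}P$ subcubes contains a nonzero position.

Let $S_1,\dots,S_K$ be the first $K$ sets in lexicographic order. For $a\in\{0,1\}^j$ with $1\le j\le K$, and for $\theta\in[0,1]^P$, define

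$$
C_a=\sum_{l\le j}a_l\,s^{S_l}+V_{S_j},\qquad v_a(\theta)=\mu-\min_{w\in C_a}\|\theta-w\|_1 .
$$

Let $E$ be the set of these strings $a$, viewed as the edges of a binary tree. By (a), the code of a child is contained in that of its parent. By (b), sibling codes are at distance at least $2\mu$. Therefore $|v_a|\le P$, and

$$
v_{a'}\le v_a\ \text{ if $a'$ is a child of $a$},\qquad v_a+v_{a'}\le0\ \text{ if $a,a'$ are siblings}.\tag{3}
$$

**Step 2: computing the distances.** Fix $a$ of length $j$, and write $S_j=\{i_1<\dots<i_r\}$. For $\sigma\in\{0,1\}^r$, let $w_a(s,\sigma)$ be the symbol at position $s$ of a word of $C_a$ when the functions $\phi_l$ take the values $\sigma_l$ there. As $s$ increases, $\sigma_l$ is free to change exactly at the multiples of $2^{i_l}$.

Given a weight $\chi\in[0,1]$, keep $2^r$ registers $q_a(\sigma)$ and update them simultaneously at position $s$ by

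$$
q_a(\sigma)\leftarrow\min_{\sigma'}q_a(\sigma')+\chi\,|\theta_s-w_a(s,\sigma)| .\tag{4}
$$

The minimum is over the $\sigma'$ that agree with $\sigma$ at every $l$ with $2^{i_l}\nmid s$. Starting from zero, after $P$ positions we have

$$
\min_\sigma q_a(\sigma)=\chi\min_{w\in C_a}\|\theta-w\|_1 .
$$

Each update is nonexpansive in $\|q_a\|_\infty$.

**Step 3: the tree.** Give each edge $a\in\{0,1\}^j$ the length $W_a=4P\cdot4^{\nu(j)}$, where $2^{\nu(j)}$ is the largest power of two dividing $j$.

Consider an interval of integers on which the maximum of $\nu$ is $\nu^*$. It lies strictly between consecutive multiples of $2^{\nu^*+1}$, so it contains at most $2^{\nu^*-\nu}$ integers of valuation $\nu$. The sum of $4^{\nu(j)}$ over the interval is thus at most $2\cdot4^{\nu^*}$. In other words, consecutive edges on a descending path have total length at most twice the longest one. Since $K$ is a power of two, the leaf edges have length $4PK^2$ and the tree has height at most $8PK^2$.

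Represent a point of this metric tree by $x\in\mathbb R^E$, where $x_a$ is the length of the part of edge $a$ between the root and that point. Call the resulting set $\mathbb T$. Its tree distance is $\|x-x'\|_1$. A geodesic has at most two monotone arms, each with at most two partial edges. Hence

$$
\|x-x'\|_1\le8\|x-x'\|_\infty\le8\|x-x'\|\qquad(x,x'\in\mathbb T).
$$

A Lipschitz map from a subset of a metric space into a compact metric tree extends to the whole space with the same constant (Aronszajn and Panitchpakdi, 1956; Kirk, 1998). So there is a map $\Pi:\mathbb R^E\to\mathbb T$ that fixes $\mathbb T$ and satisfies

$$
\|\Pi x-\Pi x'\|_1\le8\|x-x'\|.\tag{5}
$$

**Step 4: a nonexpansive move.** For $x\in\mathbb T$, let $b_a(x)$ be the signed tree distance from the root-side endpoint of $a$ to $x$. The sign is positive if $x_a>0$ and negative otherwise. Each $b_a$ is $1$-Lipschitz in the tree metric, and $x_a=\mathrm{clip}_{W_a}b_a(x)$. The vector $b(x)$ belongs to

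$$
\mathcal C=\{b\in\mathbb R^E:\ b_{a'}\le b_a-W_a\text{ for children $a'$ of $a$},\quad b_a+b_{a'}\le0\text{ for siblings}\}.
$$

We claim that coordinatewise clipping maps $\mathcal C$ into $\mathbb T$ and is nonexpansive from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.

The positive coordinates of $b\in\mathcal C$ form a path from the root, and all but the last exceed their edge lengths. Thus $x=\mathrm{clip}(b)$ lies in $\mathbb T$. Induction up this path gives $b_a\ge b_a(x)$ whenever $x_a>0$. Also, $b_a\le x_a$ whenever $x_a<W_a$. Let $x'=\mathrm{clip}(b')\ne x$, with $b'\in\mathcal C$. Up to symmetry, there are two cases.

- If $x$ is an ancestor of $x'$, let $a$ be the first edge on the path from $x$ to $x'$. Then $b'_a-b_a\ge b_a(x')-x_a=\|x-x'\|_1$.
- Otherwise, the two root paths split into siblings $a,a'$. Then $b_a-b'_a\ge b_a+b'_{a'}\ge b_a(x)+b_{a'}(x')=\|x-x'\|_1$.

This proves the claim. By (3), adding $v(\theta)$ preserves $\mathcal C$. Consequently

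$$
\Psi_\theta(x)=\mathrm{clip}\big(b(x)+v(\theta)\big)
$$

maps $\mathbb T$ to itself and is nonexpansive in the tree metric, for every $\theta\in[0,1]^P$.

**Step 5: the machine.** Let $d_a(x)$ be the tree distance from $x$ to the edge $a$. It equals the distance from $b_a(x)$ to $[0,W_a]$. Put

$$
\chi_a(x)=\mathrm{clip}_1\big(2-d_a(x)/P\big).
$$

Each $\chi_a$ is $1/P$-Lipschitz in the tree metric. Vertices are at least $4P$ apart, so at most three of the $\chi_a(x)$ are nonzero at any $x$.

The state is $(x,q,\vartheta)\in\mathbb R^E\times\mathbb R^{E\times\{0,1\}^r}\times\mathbb R$, and every input is added to $\vartheta$. The map $m_1$ is the identity. The remaining maps form $2^{r+4}K^2$ periods of length $P$. At position $s$ of a period, the map does the following.

1. Replace $x$ by $\Pi x$.
2. Apply (4) to every $q_a$, with $\chi=\chi_a(x)$ and $\theta_s=\mathrm{clip}_1\vartheta$. Reset $\vartheta$ to zero.
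3. If $s=P-1$, update all coordinates of $x$ simultaneously by the rule below, and then reset $q$ to zero:

$$
x_a\leftarrow\mathrm{clip}_{W_a}\Big(b_a(x)+\mu-\mathrm{clip}_P\min_\sigma q_a(\sigma)\Big).\tag{6}
$$

A shift of size at most $P$ has no effect on $\mathrm{clip}_{W_a}b_a(x)$ when $d_a(x)\ge P$. When $d_a(x)\le P$, we have $\chi_a(x)=1$. So a full period started with $q=0$ sends $x$ to $\Psi_\theta(\Pi x)$, where $\theta$ is the clipped input read during that period.

**Step 6: stability.** Run the machine from two arbitrary states at distance $\Delta$, with the same later inputs. We may skip $m_1$, which is an isometry. Put $|q|^2=\sum_a\|q_a\|_\infty^2$, so that $|q|\le\|q\|\le2^{r/2}|q|$.

By (5), the retracted positions $x,x'$ are at tree distance at most $8\Delta$. The values of $\vartheta$ can differ only at the first update. Until the current period ends, (4) therefore gives

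$$
\|q_a-q_a'\|_\infty\le\|q_a^{\rm init}-q_a'^{\,\rm init}\|_\infty+P|\chi_a(x)-\chi_a(x')|+\chi_a(x)\Delta .
$$

At most six edges have nonzero weight in either run. Hence

$$
|q-q'|\le(1+8\sqrt6+\sqrt3)\Delta\le23\Delta .
$$

Rule (6) leaves every other coordinate unchanged in both runs. On each of these six edges, the new difference is at most $8\Delta+\|q_a-q_a'\|_\infty$. The period thus ends with

$$
\|x-x'\|\le(8+8\sqrt6+23)\Delta\le51\Delta,
$$

and with all other coordinates equal.

After the next retraction, the tree distance is at most $408\Delta$. By Steps 4 and 5, it never increases again. Within every later period, the register estimate above gives $|q-q'|\le408\sqrt6\,\Delta\le1000\Delta$. The distance between the states is therefore always at most $(408+1000\cdot2^{r/2})\Delta\le1500\cdot2^{r/2}\Delta$.

**Step 7: storage.** For $\omega\in\{0,1\}^K$, feed the word $\sum_l\omega_ls^{S_l}$ in every period, and let the last input be zero. This word lies in $C_a$ for every prefix $a$ of $\omega$. Hence $v_a=\mu$ on the path to the leaf $\omega$, and (3) gives $v_a\le-\mu$ on every other edge.

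Starting at the root, the state advances by $\mu$ along this path in each period until it reaches the leaf, where it stays. Since $2^{r+4}K^2\mu=8PK^2$, it does reach the leaf. Distinct leaves differ by $4PK^2=2^{p+2}K^2$ in a leaf coordinate. ∎

### A.3 Proof of Theorem 1

Let $h(p)$ be the length in Proposition 2. It is increasing, and $h(p+1)\le C_rh(p)$. For $H\ge h(r)$, take the largest $p$ with $h(p)\le H$. The machine then stores $K\ge c_r(\ln H)^r$ bits at distance at least $c_rH$. Proposition 1 gives the bound, and the last sentence of its proof gives the statement about biases.

For $H<h(r)$, apply Proposition 1 to the machine $y_i=y_{i-1}+\theta_i$, which stores one bit at distance $H$. ∎

### A.4 Proof of Proposition 3

Put $\delta_j=(B/8)^j/15$. We construct $\delta_j$-separated sets $A_j$ in Euclidean spaces $E_j$, starting from $A_0=\{0,\frac1{15},\dots,1\}\subset\mathbb R$.

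Suppose that $A_{j-1}$ has $M\ge16$ points. At most $2^BM^{B/2}\le M^{3B/4}$ words of $A_{j-1}^B$ lie within Hamming distance $B/2$ of a given word. Greedy selection gives a code $\mathcal W_j\subset A_{j-1}^B$ with Hamming distance at least $B/2$ and at least $M^{B/4}\ge16$ words.

Equip $E_{j-1}^B$ with the metric $D(y,y')=\sum_{l=1}^B\|y_l-y'_l\|$. The codewords are $2\varrho$-separated, where $\varrho=B\delta_{j-1}/4$. Let $E_j$ have an orthonormal basis $(e_w)_{w\in\mathcal W_j}$, and put

$$
\Phi_j(y)=\frac12\sum_{w\in\mathcal W_j}\big(\varrho-D(y,w)\big)_+\,e_w,\qquad A_j=\Phi_j(\mathcal W_j).
$$

At most one term of the sum is nonzero. If $y,y'$ activate different words $w,w'$, then

$$
(\varrho-D(y,w))+(\varrho-D(y',w'))\le D(y,y').
$$

In the other cases we use that each coefficient is $1$-Lipschitz. Thus $\|\Phi_j(y)-\Phi_j(y')\|\le D(y,y')/2$ always. The set $A_j$ is separated by at least $\varrho/2=\delta_j$, and $\log_2|A_\ell|\ge4(B/4)^\ell$.

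Arrange the positive integers as the leaves of a $B$-ary hierarchy of intervals. Leaf $i$ has the value $\theta_i$, and a node of height $j$ applies $\Phi_j$ to its children. At time $i$, the state has one register for leaf $i$ and one for each maximal node contained in $\{1,\dots,i-1\}$. There are at most $B$ registers of each height. The map $m_{i+1}$ evaluates the newly completed nodes, discards their descendants, and opens a zero register for the next input. At time $B^\ell+1$, the register of height $\ell$ can take any value in $A_\ell$. This proves the storage claim.

For stability, perturb the registers at some time. Each of them, say $w$, lies at or below exactly one register $v$ of any given later time, and

$$
\|\Delta v\|\le\sum_{w\text{ at or below }v}2^{\mathrm{ht}(w)-\mathrm{ht}(v)}\|\Delta w\| .
$$

Either the sum has the single term $w=v$, or its squared coefficients total at most $B\sum_{j\ge1}4^{-j}=B/3$. Cauchy–Schwarz and summation over $v$ give the Lipschitz constant $\sqrt B$. ∎

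### A.5 Proof of Proposition 4

Scale so that $b=1$. For each $i$, $y$ and $j\ge0$, fix a net of $\mathcal T_i(y)$ with at most $2^{2^j-1}$ points and radius $2\cdot2^{-j\beta}$. Let $\pi_j$ denote its nearest-point map. Following the single points $\pi_0$ shows that the reachable set has radius at most $2\Lambda B$, which settles $k\le3$.

For $k\ge4$, put $J=\lceil\log_2k\rceil$. With $\lambda>0$ to be chosen, let

$$
p_j=\min\{1,\lambda2^{-j(\beta+1/2)}\},\qquad M=B\sum_{j=1}^Jp_j2^j .
$$

Draw independent $\zeta_{ij}\sim\mathrm{Bernoulli}(p_j)$. Approximate a trajectory $z_i=T_i(z_{i-1})$, $z_0=y_0$, by

$$
y_i=\pi_0v+\sum_{j=1}^J\frac{\zeta_{ij}}{p_j}(\pi_jv-\pi_{j-1}v),\qquad v=T_i(y_{i-1}),
$$

using the nets of $\mathcal T_i(y_{i-1})$. Given the past, $y_i$ has mean $\pi_Jv$, which is within $2k^{-\beta}$ of $v$. Its variance is at most

$$
C\sum_{j:\,p_j<1}\frac{2^{-2j\beta}}{p_j}=\frac C{\lambda^2}\sum_{j:\,p_j<1}p_j2^j\le\frac{CM}{B\lambda^2}.
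$$

Hence $\sigma_i^2=\mathbb E\|y_i-z_i\|^2$ satisfies $\sigma_i^2\le(L_i\sigma_{i-1}+2k^{-\beta})^2+CM/(B\lambda^2)$. By induction,

$$
\sigma_B\le\sigma:=C\Lambda\big(Bk^{-\beta}+\sqrt M/\lambda\big).
$$

For fixed $\zeta$, the point $y_B$ takes at most $2^{\sum_{ij}\zeta_{ij}2^{j+1}}$ values as the maps vary. This exponent has mean $2M$.

Let $S$ be a finite set of reachable points that are more than $6\sigma$ apart, and fix a trajectory to each. By Markov's inequality, some $\zeta$ makes the exponent at most $8M$ and the average squared error over $S$ at most $4\sigma^2$. At least half of $S$ then has error below $3\sigma$, and these points have distinct approximations. So $|S|\le2^{8M+1}$. It follows that $\varepsilon_k\le6\sigma$ whenever $M\le k/16$.

It remains to choose $\lambda$, with $c$ small enough.

- If $\beta<1/2$, then $M\le CB\lambda k^{1/2-\beta}$. Take $\lambda=ck^{1/2+\beta}/B$.
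- If $\beta>1/2$, then $M\le CB\min\{\lambda,\lambda^{2/(2\beta+1)}\}$. Take $\lambda=ck/B$ for $k\le B$, and $\lambda=c(k/B)^{\beta+1/2}$ for $k>B$.

In each case $M\le k/16$ and $\sqrt k/\lambda\le CBk^{-\beta}\min(B,k)^{(\beta-1/2)_+}$. Finally, $(\beta-1/2)_+=\beta\tau_0$. ∎

### A.6 Proof of Theorem 4

Suppose that the regression function and the members of a finite class $\mathcal F$ are bounded by one. Then least squares over $\mathcal F$ has risk at most

$$
C\Big(\min_{f\in\mathcal F}\|f-f_u\|^2_{L^2(Q_X)}+\frac{1+\ln|\mathcal F|}{n}\Big)
$$

(Schmidt-Hieber, 2020; Fukuchi et al., 2026, Appendix A).

Let $S\subset L^2(Q_X;\mathcal Z_H)$ be the set of final states. Apply this inequality to a net of $S$ composed with the head. By Jensen's inequality, the risk is at most $C(\varepsilon_k(S)^{2\alpha}+k/n)$ for every $k$. Optimizing $k$ gives, for $A\ge1$,

$$
\varepsilon_k(S)\le Ak^{-\beta}\ \text{ for all }k\quad\Longrightarrow\quad\text{risk}\le C(A^{1/\beta}/n)^\rho.\tag{7}
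$$

*Upper bound.* Let the layers act pointwise on the spaces $L^2(Q_X;\mathcal Z_i)$. Assumption 1 gives the hypothesis of Proposition 4 with $B=H$ and $b=2^\beta/H$. Thus $\varepsilon_k(S)\le Ck^{-\beta}\min(H,k)^{\beta\tau_0}$, and (7) gives the bound $C(H^{\tau_0}/n)^\rho$.

For $\beta>1/2$ we also have $\varepsilon_k(S)\le Ck^{-1/2}$, which gives $Cn^{-\alpha/(1+\alpha)}$. This is the previous bound evaluated at $H=n^{1/(1+\alpha)}$.

*Lower bound.* Let $h=1$ if $\beta\le1/2$, and $h=\lfloor\min\{H,n^{1/(1+\alpha)}\}\rfloor$ otherwise. Take identity maps on $\mathbb R^h$ and assign $\lfloor H/h\rfloor$ inputs to each coordinate. By the Varshamov–Gilbert bound, there are $2^k$ binary words of length $h$ at mutual Hamming distance at least $h/8$, with $k=\max(1,\lfloor h/8\rfloor)$. So this machine stores $k$ bits at distance $H/(6\sqrt h)$.

Proposition 1 gives risk at least $c\min\{h^{-\alpha},(h^{\tau_0}/n)^\rho\}$. The second term is the smaller because $h^{1+\alpha}\le n$. If we shrink $\mathcal U$ by the factor $\min(1,\ln L)$, each adapted layer is $(1+(\ln L)/H)$-Lipschitz, so the instance is product-stable. ∎

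### A.7 Proof of Theorem 2

Theorem 4 gives $\tau(L)\ge\tau_0$.

In a block-stable instance, replacing one adapter by another at distance $\delta$ moves the final state by at most $L\delta/H$. Taking products of nets of the classes $\mathcal G_i$ therefore gives $\varepsilon_k(S)\le C_\beta LH^\beta k^{-\beta}$. By (7),

$$
R_{\rm blk}(n,H,L)\le C_{\alpha,\beta}\,(HL^{1/\beta}/n)^\rho,\tag{8}
$$

so $\tau(L)\le1$.

For $L\ge4$, use Proposition 3 with $B=\lfloor L^2/4\rfloor$ and $H=B^\ell+1$. Proposition 1 applies with $k\ge(B/4)^\ell$ and $\kappa=8^{-\ell}/30$. These values satisfy

$$
k\kappa^{1/\beta}\ge cH^{1-(2+3/\beta)/\log_2B}.
$$

Letting $n\to\infty$ and then $\ell\to\infty$ proves the lower bound on $\tau(L)$.

For $L\le\sqrt e$, put $B=\lfloor1/\ln L\rfloor\ge2$. Let $\Gamma_\ell$ be the least constant such that every block of at most $B^\ell$ layers, from every starting point in $L^2(Q_X)$, has a reachable set with $\varepsilon_k\le\Gamma_\ell k^{-\beta}$ for all $k$. Then $\Gamma_0\le2^\beta/H$.

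Split a block of at most $B^{\ell+1}$ layers into $B$ possibly empty blocks of at most $B^\ell$ layers. Each is $L$-Lipschitz, and $L^B\le e$. Proposition 4 gives

$$
\Gamma_{\ell+1}\le eC_\beta B^{1+\beta\tau_0}\Gamma_\ell,
$$

where we may assume $C_\beta\ge1$. At $\ell=\lceil\log_BH\rceil$, this yields $\Gamma_\ell\le CH^{\beta\tau_0+\ln(eC_\beta)/\ln B}$. Now apply (7). ∎

### A.8 Proof of Theorem 3

A frozen-stable instance is block-stable with constant $(L+1/H)^H\le eL^H$. So (8) gives the upper bound.

For the lower bound, let every frozen layer be

$$
g(t,\iota,y,q)=\big(t,\ \iota,\ y+(L-1)\min(y_+,q_+),\ 0\big),\qquad y,q\in\mathbb R .
$$

This map is $L$-Lipschitz and $g\circ g=g$, so the instance is frozen-stable. The first adapter adds $v_1(t)/H$ to $y$, and adapter $i\ge2$ adds $v_i(t)/H$ to $q$, where $v_i\in\mathcal U$.

Choose $v_1(t_j)\in\{0,c_0J^{-\beta}\}$, and $v_i\equiv c_0$ for $i\ge2$. In units of $c_0/H$,

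$$
y_2\in\{0,J^{-\beta}\},\qquad y_i=y_{i-1}+(L-1)\min(y_{i-1},1)\quad(i\ge3).
$$

Zero stays zero. Put $H_2=\lceil\epsilon H\rceil$ and $H_1=H-2-H_2$, and suppose that $H_1\ge0$. After $H_1$ steps, the nonzero value is at least $\min(1,L^{H_1}J^{-\beta})$. Each of the last $H_2$ steps adds at least $L-1$ times this amount. In the original units, the two final states are therefore separated by at least $c\min(1,AJ^{-\beta})$, where $A=L^{(1-\epsilon)H}$.

Lemma 1, with $k=1$ and $J=\lceil(nA^{2\alpha})^{1/(2\alpha\beta+1)}\rceil$, gives risk at least $c\min\{1,(A^{1/\beta}/n)^\rho\}$. The finitely many $H$ with $H_1<0$ are covered by the lower bound in Theorem 4. ∎
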